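# Alternating resolvents without uniform convexity: weak convergence theorems and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a weakly uniformly rotund Banach space which is either uniformly smooth, or 2-rotund with a Fréchet differentiable norm. For two accretive operators in $E$ with a common zero and the range condition, we prove that the method of alternating resolvents converges weakly, provided the steps lie in a compact subinterval of $(0,\infty)$ and their successive differences tend to zero. In the same spaces we prove the demiclosedness principle and the nonlinear mean ergodic theorem for nonexpansive self-mappings of closed convex sets having a fixed point. A residual set of equivalent norms on every separable reflexive space meets these assumptions. Two renormings of $\ell^2$ show that local uniform rotundity cannot replace weak uniform rotundity. One of them answers a question of Badea and Lyubich on alternating norm-one projections.

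*2020 Mathematics Subject Classification.* 47H06, 47H09, 47H25, 47J25, 46B03.

*Key words and phrases.* Accretive operators, alternating resolvents, nonlinear ergodic theorem, demiclosedness, weak uniform rotundity.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A:E\to 2^E$ is *accretive* if
$$\|x-y\|\le\|x-y+\lambda(u-v)\|$$
whenever $u\in Ax$, $v\in Ay$ and $\lambda>0$. Its resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive, and their fixed points are the zeros of $A$. If they are defined on all of $E$, then $A$ is *$m$-accretive*.

Given accretive operators $A$ and $B$, one looks for a point of
$$S:=A^{-1}0\cap B^{-1}0$$
by the method of alternating resolvents:
$$x_{2n+1}=J^A_{\beta_n}x_{2n},\qquad x_{2n+2}=J^B_{\gamma_n}x_{2n+1},\qquad n=0,1,\dots\tag{1.1}$$

In a Hilbert space, (1.1) contains the alternating projections of von Neumann [22] and Bregman [6], as well as the proximal point algorithm [27]. Its asymptotic behavior is analyzed by Bauschke, Combettes and Reich [4]. Examples of Güler [17] and Hundal [19] show that only weak convergence can be expected.

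In Banach spaces, Bruck and Reich [9] and Reich [25] developed the weak convergence theory under uniform convexity and smoothness assumptions. Bruck [8] and Reich [25] also extended Baillon's nonlinear ergodic theorem [3] to uniformly convex spaces with a Fréchet differentiable norm. Later work replaced differentiability by other conditions [15, 18], but kept uniform convexity, on which Browder's demiclosedness principle [7] also rests. Strict convexity suffices for the ergodic theorem on compact sets [1]. For asymptotically regular sequences one may instead use Opial's condition [24], which every separable space satisfies after renorming [28].

For linear norm-one projections, Badea and Lyubich [2] showed that the powers of their product converge in uniformly smooth spaces as well as in uniformly convex ones. They asked whether divergence can occur in a strictly convex space.

In 2017, Kim and Tuyen [21] added a prox-Tikhonov term to (1.1). They obtained strong convergence in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm, assuming that the iterates are asymptotically regular. To verify this assumption for two operators, they too used uniform convexity.

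This paper asks how much convexity the method (1.1) itself needs. We work under the following condition, whose terms are recalled in Section 2.

**Condition H.** The space $E$ is weakly uniformly rotund, and one of the following holds:

- (H1) $E$ is uniformly smooth;
- (H2) $E$ is 2-rotund and its norm is Fréchet differentiable.

Every uniformly convex space with a Fréchet differentiable norm satisfies Condition H. Our results are as follows.

1. Under Condition H, the demiclosedness principle and the nonlinear mean ergodic theorem hold for nonexpansive self-mappings of closed convex sets having a fixed point (Theorems 3.2 and 3.5). If $S\ne\emptyset$ and the range condition holds, then (1.1) converges weakly for slowly varying steps in a compact subinterval of $(0,\infty)$ (Theorem 3.6).
2. Condition H holds for a residual set of equivalent norms on every separable reflexive space (Theorem 4.1). To our knowledge, this gives the first non-superreflexive spaces in which Baillon's theorem holds on all bounded closed convex sets.
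3. In a uniformly smooth, locally uniformly rotund space, the proximal point algorithm and its Cesàro means can fail to converge weakly, although the operator has a zero (Theorem 5.1).
4. The question of Badea and Lyubich has an affirmative answer. Even weak convergence can fail, in a space which, together with its dual, is locally uniformly rotund (Theorem 5.2).

The classical proofs use the fact that, in a uniformly convex space, averages of approximate fixed points are approximate fixed points. We do not use this fact. We construct nonlinear substitutes for averages, which have small displacement in norm and agree asymptotically with the linear averages in the weak topology.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $F(T)$ for the fixed point set of $T$, and $j$ for the normalized duality mapping of a smooth space. For a norm $N$, put
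$$\Delta_N(x,y)=2N(x)^2+2N(y)^2-N(x+y)^2\ \ge\ (N(x)-N(y))^2.$$
We omit the subscript for the given norm of $E$. The space $E$ is called

- *locally uniformly rotund* (LUR) if $\Delta(x,x_n)\to0$ implies $x_n\to x$;
- *weakly uniformly rotund* (WUR) if $\Delta(x_n,y_n)\to0$ implies $x_n-y_n\rightharpoonup0$;
- *2-rotund* (2R) if $\Delta(x_n,x_m)\to0$ as $n,m\to\infty$ implies that $\{x_n\}$ converges.

All sequences in these definitions are bounded. Each property follows from uniform convexity and implies strict convexity.

We use the following standard facts [12, 14]. A norm is WUR exactly when its dual norm is uniformly Gâteaux differentiable, and it is uniformly smooth exactly when its dual norm is uniformly convex. A norm whose dual is LUR is Fréchet differentiable. Every separable space has an equivalent LUR norm. Uniformly smooth spaces and 2R spaces are reflexive.

The resolvent identity $J_\lambda x=J_\mu\big(\frac\mu\lambda x+(1-\frac\mu\lambda)J_\lambda x\big)$ gives the first lemma.

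**Lemma 2.1.** *Let $A$ be accretive, let $q\in A^{-1}0$, and let $x$ lie in the domain of every resolvent of $A$. Then, for $\lambda,\mu>0$,*
$$\|J^A_\lambda x-J^A_\mu x\|\le|1-\mu/\lambda|\,\|x-J^A_\lambda x\|,\tag{2.1}$$
$$\|J^A_\lambda x-q\|\le\big\|\tfrac12(x+J^A_\lambda x)-q\big\|\le\|x-q\|.\tag{2.2}$$

Let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive. If $E$ is strictly convex, then $F(T)$ is closed and convex. For $x\in C$ and $\lambda>0$, let $R_\lambda x$ be the unique $y\in C$ with $y+\lambda(y-Ty)=x$. Nonexpansiveness of $T$ gives
$$\|R_\lambda x-z\|\le\|x-z\|+\lambda\|z-Tz\|\qquad(z\in C).\tag{2.3}$$

**Lemma 2.2** ([26]; see also [21, Lemma 2.6])**.** *Let $E$ be uniformly smooth, $F(T)\neq\emptyset$ and $w\in C$. Then $R_\lambda w$ converges strongly to some $q\in F(T)$ as $\lambda\to\infty$. Moreover,*
$$\limsup_{n\to\infty}\langle w-q,j(z_n-q)\rangle\le0$$
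*for every bounded sequence $\{z_n\}\subset C$ with $z_n-Tz_n\to0$.*

**Lemma 2.3** ([23])**.** *Every separable reflexive space has an equivalent 2R norm.*

The next lemma is the category argument of Fabian, Zajíček and Zizler [13], with an invariance constraint added. Let $\mathcal T$ be a possibly empty set of bounded linear operators on a real or complex reflexive space. Let $\mathcal N$ be the set of equivalent norms for which all members of $\mathcal T$ have norm at most one. It is complete in the metric $\sup_{x\ne0}|\log(N(x)/N'(x))|$.

**Lemma 2.4.** *If some norm in $\mathcal N$ is LUR, WUR or 2R, then the norms with that property are residual in $\mathcal N$. The same holds for the property of having an LUR dual norm.*

*Proof.* Let $\rho\in\mathcal N$ have the property in question. Let $G_k$ consist of those $N\in\mathcal N$ for which
$$\sup_{\rho(x)\le1}\big|N(x)^2-N_0(x)^2-\rho(x)^2/i\big|<i^{-2}$$
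for some $N_0\in\mathcal N$ and some integer $i\ge k$. This set is open. It is dense because it contains $(N_0^2+\rho^2/i)^{1/2}$ for all $N_0\in\mathcal N$ and $i\ge k$.

If $N\in\bigcap_kG_k$, then for arbitrarily large $i$ we have $\Delta_\rho\le i\Delta_N+8/i$ on the unit ball of $\rho$. Thus $\Delta_N\to0$ forces $\Delta_\rho\to0$ on bounded sets, and $N$ inherits the property.

For the last assertion, passing to dual norms maps $\mathcal N$ isometrically onto the corresponding set for the adjoint operators. ∎

## 3. Main results

We begin by showing that approximate metric segments are weakly close to linear segments.

**Lemma 3.1.** *Let $E$ be WUR, $f\in E^*$, $t\in(0,1)$ and $D,\varepsilon>0$. There is $\delta>0$ such that*
$$\|x-y\|\le D,\qquad\|z-x\|\le t\|x-y\|+\delta,\qquad\|z-y\|\le(1-t)\|x-y\|+\delta$$
*imply $|f(z-(1-t)x-ty)|\le\varepsilon$.*

*Proof.* Otherwise there are counterexamples $x_n,y_n,z_n$ with $\delta_n\to0$ and $\|x_n-y_n\|\to d$. Put $u_n=(z_n-x_n)/t$ and $v_n=(y_n-z_n)/(1-t)$. Their norms are at most $d+o(1)$, while $\|tu_n+(1-t)v_n\|\to d$. A unit functional norming this last vector therefore takes values tending to $d$ at both $u_n$ and $v_n$. Hence $\Delta(u_n,v_n)\to0$, and
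$$z_n-(1-t)x_n-ty_n=t(1-t)(u_n-v_n)\rightharpoonup0.$$
This is a contradiction. ∎

**Theorem 3.2.** *Let $E$ satisfy Condition H, let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. If $x_n\in C$, $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $Tw=w$.*

*Proof.* Under (H1), let $q=\lim_{\lambda\to\infty}R_\lambda w$. Under (H2), let $q$ be any fixed point. Choose a separable, closed, convex, $T$-invariant set $C_0\subset C$ containing $q$ and all $x_n$. Since $E$ is reflexive, the weak topology is metrizable on bounded subsets of $C_0$.

Let $\mathcal Z$ be the set of sequences $\{z_n\}\subset C_0$ with $z_n\rightharpoonup w$ and $z_n-Tz_n\to0$. Put
$$r=\inf_{\{z_n\}\in\mathcal Z}\ \liminf_{n\to\infty}\|z_n-q\|.$$
A diagonal choice gives $\{z_n\}\in\mathcal Z$ with $\|z_n-q\|\to r$. Write $u_n=z_n-q$. We claim that
$$\|u_n+u_m\|\to2r\qquad(n,m\to\infty).\tag{3.1}$$

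Take any $n_i,m_i\to\infty$, and put $p_i=(z_{n_i}+z_{m_i})/2$. Choose $\lambda_i\to\infty$ so slowly that
$$\lambda_i\big(\|z_{n_i}-Tz_{n_i}\|+\|z_{m_i}-Tz_{m_i}\|\big)\to0,$$
and let $y_i=R_{\lambda_i}p_i\in C_0$. By (2.3), the distance from $y_i$ to each of $z_{n_i}$ and $z_{m_i}$ is at most $\frac12\|z_{n_i}-z_{m_i}\|+o(1)$. Lemma 3.1 gives $y_i-p_i\rightharpoonup0$. Also $y_i-Ty_i=(p_i-y_i)/\lambda_i\to0$. Hence $\{y_i\}\in\mathcal Z$, and (2.3) yields
$$r\le\liminf_i\|y_i-q\|\le\liminf_i\|p_i-q\|.$$
Together with the triangle inequality, this proves (3.1).

Under (H2), it follows that $z_n\to w$, so $Tw=w$.

Under (H1), suppose that $r>0$. Let $g_n$ and $g_{nm}$ be the unit functionals norming $u_n$ and $u_n+u_m$. By (3.1), $g_{nm}(u_n)\to r$, and hence $\|g_n+g_{nm}\|\to2$. Since $E^*$ is uniformly convex, $g_n-g_{nm}\to0$. Likewise $g_m-g_{nm}\to0$. Thus $j(u_n)=\|u_n\|g_n$ converges in norm. As $u_n\rightharpoonup w-q$, we obtain
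$$\lim_n\langle w-q,j(u_n)\rangle=\lim_n\langle u_n,j(u_n)\rangle=r^2>0,$$
contrary to Lemma 2.2. Therefore $r=0$ and $w=q$. ∎

The next theorem takes the place of asymptotic regularity. Write
$$M_nx=\frac1n\sum_{k=0}^{n-1}T^kx.$$

**Theorem 3.3.** *Let $E$, $C$ and $T$ be as in Theorem 3.2, with $C$ bounded. Then, for every $f\in E^*$,*
$$\lim_{n\to\infty}\ \sup_{x\in C}f(M_nx)=\sup_{p\in F(T)}f(p).$$

*Proof.* Assume that $\|f\|=1$ and $D=\operatorname{diam}C>0$. The sequence $n\sup_Cf(M_nx)$ is subadditive. So the limit on the left exists and equals the infimum over $n$. Call it $c$. Clearly $c\ge\sup_{F(T)}f$.

Call a nonnegative sequence $d=(d_k)_{k\ge0}$ with $d_0=0$ *admissible* if, for every integer $L\ge1$ and every $\varepsilon>0$, there is $z\in C$ with
$$\|T^kz-z\|\le d_k\quad(0\le k\le L),\qquad f(M_Lz)\ge c-\varepsilon.\tag{3.2}$$
The sequence $(0,D,D,\dots)$ is admissible. We claim that if $d$ is admissible, then so is
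$$d'_0=0,\qquad d'_k=\tfrac14(d_{k-1}+2d_k+d_{k+1})\quad(k\ge1).\tag{3.3}$$

Fix $L$ and $\varepsilon$, and take $\delta$ from Lemma 3.1 with $t=1/2$. For an integer $K\ge2$, choose $z$ satisfying (3.2) with $KL$ in place of $L$. Put
$$z_k=T^kz,\qquad m_k=\tfrac12(z_k+z_{k+1}),\qquad\ell_k=\|z_{k+1}-z_k\|.$$
The mean of $f(m_k)$ over $0\le k<KL$ is at least $c-\varepsilon-D/(KL)$.

Divide these indices into $K$ blocks $[iL,(i+1)L)$. Discard the first block, and every block with $\ell_{iL}-\ell_{(i+1)L}>\delta$. Since $\{\ell_k\}$ is nonincreasing, at most $1+D/\delta$ blocks are discarded. The oscillation of $f$ on $C$ is at most $D$. Hence, if $K$ was chosen large enough in terms of $D,\delta,\varepsilon$, the mean of $f(m_k)$ over some remaining block $[N,N+L)$ is at least $c-2\varepsilon$.

Set $y=m_N$. For $0\le k<L$, the distance from $T^ky$ to each of $z_{N+k}$ and $z_{N+k+1}$ is at most $\ell_N/2\le\ell_{N+k}/2+\delta$. By Lemma 3.1, $f(T^ky)\ge f(m_{N+k})-\varepsilon$. Thus
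$$f(M_Ly)\ge c-3\varepsilon.$$
For $1\le k\le L$ we have $k\le N$ and $k+1\le KL$. Therefore
$$\begin{aligned}\|T^ky-y\|&\le\tfrac12\big(\|T^ky-z_N\|+\|T^ky-z_{N+1}\|\big)\\&\le\tfrac12\big(\|y-z_{N-k}\|+\|y-z_{N+1-k}\|\big)\\&\le\tfrac14(d_k+d_{k+1}+d_{k-1}+d_k).\end{aligned}$$
This proves the claim.

Now iterate (3.3), starting from $(0,D,D,\dots)$. The operation preserves order, and its first application increases no term. So the iterates decrease to a bounded sequence with $d_0=0$ and $2d_k=d_{k-1}+d_{k+1}$. Such a sequence is zero.

Taking $L=1$ in (3.2), we obtain $y_i\in C$ with $y_i-Ty_i\to0$ and $\liminf_if(y_i)\ge c$. A weak cluster point $p$ of $\{y_i\}$ satisfies $f(p)\ge c$, and $p\in F(T)$ by Theorem 3.2. ∎

For uniqueness of weak cluster points we adapt the argument of Reich [25]. It needs control of only one functional, which Lemma 3.1 provides.

**Lemma 3.4.** *Let $E$ be WUR with a Fréchet differentiable norm. Let $T_n$ be nonexpansive self-mappings of a convex set, and let $x_{n+1}=T_nx_n$. If $p$ and $q$ are common fixed points of the $T_n$, then $\lim_n\langle x_n,j(p-q)\rangle$ exists.*

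*Proof.* Assume that $p\ne q$, and put $f=j(p-q)/\|p-q\|$. Fix $t\in(0,1)$ and $\varepsilon>0$. For $m>n$, let
$$y=T_{m-1}\cdots T_n\big((1-t)p+tx_n\big).$$
Then $\|y-p\|\le t\|x_n-p\|$ and $\|y-x_m\|\le(1-t)\|x_n-p\|$. The sequence $\|x_n-p\|$ converges. Hence Lemma 3.1 gives, for all large $n$ and all $m>n$,
$$f(y-q)\ge\|p-q\|+tf(x_m-p)-\varepsilon.$$
On the other hand, Fréchet differentiability gives
$$f(y-q)\le\|p-q+t(x_n-p)\|\le\|p-q\|+tf(x_n-p)+t\omega(t),$$
where $\omega$ is independent of $n$ and $\omega(t)\to0$ as $t\to0$. Consequently
$$\limsup_mf(x_m)\le\liminf_nf(x_n)+\omega(t)+\varepsilon/t.$$
Let $\varepsilon\to0$ and then $t\to0$. ∎

We can now prove the two convergence theorems.

**Theorem 3.5.** *Let $E$ satisfy Condition H, let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. For each $x\in C$ there is $p\in F(T)$ such that*
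$$\frac1n\sum_{i=0}^{n-1}T^{k+i}x\rightharpoonup p\qquad(n\to\infty),$$
*uniformly in $k\ge0$.*

*Proof.* Intersecting $C$ with a ball centered at a fixed point, we may assume that $C$ is bounded. Let $W$ be the set of weak limits of sequences $M_{n_i}T^{k_i}x$ with $n_i\to\infty$. By Theorem 3.3, each $w\in W$ satisfies $f(w)\le\sup_{F(T)}f$ for all $f\in E^*$. Since $F(T)$ is closed and convex, $W\subset F(T)$.

If $p,q\in W$, Lemma 3.4 shows that $\langle p,j(p-q)\rangle$ and $\langle q,j(p-q)\rangle$ both equal $\lim_n\langle T^nx,j(p-q)\rangle$. Hence $p=q$. Weak compactness of $C$ completes the proof. ∎

**Theorem 3.6.** *Let $E$ satisfy Condition H, and let $C\subset E$ be closed and convex. Let $A$ and $B$ be accretive operators with $S=A^{-1}0\cap B^{-1}0\ne\emptyset$ and*
$$D(A)\cup D(B)\subset C\subset R(I+\lambda A)\cap R(I+\lambda B)\qquad(\lambda>0).$$
*Suppose that*
$$0<a\le\beta_n,\gamma_n\le b<\infty,\qquad\beta_{n+1}-\beta_n\to0,\qquad\gamma_{n+1}-\gamma_n\to0.\tag{3.4}$$
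*Then, for every $x_0\in C$, the sequence (1.1) converges weakly to a point of $S$.*

*Proof.* Fix $q\in S$. The bounded closed convex set $C'=\{x\in C:\|x-q\|\le\|x_0-q\|\}$ is invariant under all the resolvents. The sequence $\|x_n-q\|$ converges, and (2.2) gives $\Delta(x_n-q,x_{n+1}-q)\to0$. Therefore
$$x_{n+1}-x_n\rightharpoonup0.\tag{3.5}$$

Let $w$ be a weak cluster point of $\{x_n\}$. By (3.5), there are $n_i\to\infty$ such that $x_{2n_i+k}\rightharpoonup w$ for every fixed $k\ge0$. We may assume that $\beta_{n_i}\to\beta$ and $\gamma_{n_i}\to\gamma$. Consider $T=J^B_\gamma J^A_\beta$ on $C'$.

By (2.1) and (3.4), for each fixed $k$ the mappings $J^B_{\gamma_{n_i+k}}J^A_{\beta_{n_i+k}}$ converge to $T$ uniformly on $C'$. Hence $T^kx_{2n_i}-x_{2n_i+2k}\to0$, and so $M_Lx_{2n_i}\rightharpoonup w$ for every $L$. It follows that
$$f(w)\le\sup_{x\in C'}f(M_Lx)\qquad(f\in E^*,\ L\ge1).$$
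Theorem 3.3 and the separation theorem give $Tw=w$.

Now (2.2) yields
$$\|w-q\|\le\|J^A_\beta w-q\|\le\big\|\tfrac12(w+J^A_\beta w)-q\big\|\le\|w-q\|.$$
By strict convexity $J^A_\beta w=w$, and then $J^B_\gamma w=w$. So every weak cluster point belongs to $S$. By Lemma 3.4 there is only one. ∎

*Remark 3.7.* The conditions on $\beta_n$ and $\gamma_n$ in [21, Condition A] imply (3.4). We do not know whether the last two requirements in (3.4), or 2-rotundity in (H2), can be omitted.

## 4. Applications

First we show that Condition H imposes no isomorphic restriction on a separable reflexive space.

**Theorem 4.1.** *Let $E$ be a separable reflexive Banach space. The norms satisfying Condition H form a residual, and hence dense, subset of the equivalent norms on $E$. Theorems 3.2, 3.5 and 3.6 hold for each of them.*

*Proof.* If $\{f_k\}$ is dense in the unit sphere of $E^*$, then
$$\Big(\|x\|^2+\sum_k2^{-k}f_k(x)^2\Big)^{1/2}$$
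is a WUR norm. Lemma 2.3 provides a 2R norm. The separable space $E^*$ has an equivalent LUR norm, which is a dual norm by reflexivity. Apply Lemma 2.4 with $\mathcal T=\emptyset$ and intersect the three residual sets. ∎

Some familiar spaces need no renorming.

**Corollary 4.2.** *The $\ell^2$-sum of any sequence of uniformly convex, uniformly smooth spaces satisfies Condition H.*

*Proof.* The quantity $\Delta$ is additive over coordinates. Thus, for bounded sequences, $\Delta(x_n,y_n)\to0$ implies that $x_n-y_n$ tends to zero coordinatewise, hence weakly.

If $\Delta(x_n,x_m)\to0$, then each coordinate converges. Since
$$\Delta(x_n,x_m)\ge\sum_k\big(\|x_n(k)\|-\|x_m(k)\|\big)^2,$$
the sequences of coordinate norms converge in $\ell^2$. So $\{x_n\}$ converges. The same argument shows that the dual norm is LUR. ∎

For example, $\big(\bigoplus_{k\ge2}L^k[0,1]\big)_{\ell^2}$ satisfies Condition H. It has no equivalent uniformly convex norm, and it fails Opial's condition.

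Reflexive, strictly convex Orlicz spaces on $[0,1]$ with the Luxemburg norm are WUR [20] and 2R [10]. They therefore satisfy Condition H whenever their norm is Fréchet differentiable.

Next we extend Reich's theorem [25] on the Mann iteration.

**Theorem 4.3.** *Let $E$, $C$ and $T$ be as in Theorem 3.2. If $\alpha_n\in[0,1]$ and $\sum_n\alpha_n(1-\alpha_n)=\infty$, then*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad x_0\in C,$$
*converges weakly to a fixed point of $T$.*

*Proof.* We may assume that $C$ is bounded. The condition on $\alpha_n$ then gives $x_n-Tx_n\to0$ in any normed space [11]. Apply Theorem 3.2 and Lemma 3.4. ∎

## 5. Counterexamples

The first example concerns (1.1) with $A=B$.

**Theorem 5.1.** *There are uniformly smooth LUR norms on $\ell^2$, arbitrarily close to the Hilbert norm, each of which admits a Lipschitz $m$-accretive operator $A$ with $A0=0$ and the following property. For every sequence $\{\lambda_n\}\subset[a,b]\subset(0,\infty)$ there is $x_0$ such that neither $x_n=J^A_{\lambda_n}x_{n-1}$ nor its sequence of Cesàro means converges weakly.*

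*Proof.* We start from a slow nonexpansive motion along a weakly null curve, an idea going back to Genel and Lindenstrauss [16]; see also [5]. An extra coordinate will record the position on the curve.

*Step 1: the curve.* Let $H=L^2(\mathbb R)$. Choose a smooth, even function $g\ge0$ of norm one, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$. The curve $k(t)=g(\cdot-t)$ has bounded first and second derivatives.

Writing $g$ as a superposition of indicators of symmetric intervals shows that $\langle k(t),k(t')\rangle$ is nonincreasing in $|t-t'|$. It vanishes for $|t-t'|\ge1$. In particular, the vectors $u_i=k(4i)$, $i\ge1$, are orthonormal.

Put $h(t)=e^{-t^2}$. The map $t\mapsto t+h(t)$ is 1-Lipschitz on $[0,\infty)$. By Kirszbraun's extension theorem, there is a nonexpansive $U:H\to H$ with
$$U0=0,\qquad Uk(t)=k(t+h(t))\quad(t\ge0).$$
Set $\eta_0=1$, and for $i\ge1$ set $\eta_i=h(4i+1)^2$ and $\varepsilon_i=\eta_{i-1}-\eta_i>0$. Then $\sum_{m>i}\varepsilon_m=\eta_i$.

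*Step 2: the norm.* Let $E=H\times\mathbb R$, with Hilbert norm $|\cdot|$, and fix $c\in(0,1)$. Put $\tau_m(v)^2=\sum_{i\ge m}\langle v,u_i\rangle^2$ and
$$N_m(v,s)^2=\max\big\{\|v\|^2,\ \|v\|^2-c^2\tau_m(v)^2+s^2\big\}.$$
Each $N_m$ is the maximum of a seminorm and a Hilbert norm. Define a norm $N$ by
$$N(v,s)^2=\sum_{m\ge1}\varepsilon_mN_m(v,s)^2=\|v\|^2+\sum_{m\ge1}\varepsilon_m\big(s^2-c^2\tau_m(v)^2\big)^+.\tag{5.1}$$

For $x=(v,s)$ and $x'=(v',s')$, apply the parallelogram law to the quadratic form that attains the maximum in $N_1(x+x')^2$. This gives
$$\Delta_N(x,x')\ge\varepsilon_1(1-c^2)\|v-v'\|^2.$$
Thus $\Delta_N((v,s),(v_n,s_n))\to0$ implies $v_n\to v$. Since $\tau_m(v)\to0$, the expression (5.1) is strictly convex in $s$. So every cluster point of $\{s_n\}$ equals $s$, and $N$ is LUR.

We equip $E$ with the norm
$$\|x\|_E^2=\min\big\{\tfrac12\big(N(y)^2+|z|^2\big):y+z=2x\big\}.$$
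Its dual norm is $\big(\frac12(N^*(f)^2+|f|^2)\big)^{1/2}$, which is uniformly convex. Hence $E$ is uniformly smooth. If $(y,z)$ and $(y',z')$ are minimizing pairs for $x$ and $x'$, then
$$\Delta_{\|\cdot\|_E}(x,x')\ge\tfrac12\big(\Delta_N(y,y')+|z-z'|^2\big).$$
So $E$ is LUR. Moreover,
$$\sqrt{1-c^2}\,|x|\le\|x\|_E\le|x|,\qquad\|v\|\le\|(v,s)\|_E\le N(v,2s).\tag{5.2}$$
For the last inequality, take $y=(v,2s)$ and $z=(v,0)$.

*Step 3: the operator.* Define
$$Gv=v-\sum_{i\ge1}\eta_i\langle v,u_i\rangle u_i,\qquad\varphi(v)=\frac c4\max_i|\langle v,u_i\rangle|,\qquad T(v,s)=\big(GUv,\varphi(Uv)\big).$$
Given $(v,s)$ and $(v',s')$, put $d=Uv-Uv'$ and $\sigma=\varphi(Uv)-\varphi(Uv')$. Choose $i$ maximizing $\kappa=|\langle d,u_i\rangle|$. Then
$$\|Gd\|^2\le\|d\|^2-\eta_i\kappa^2,\qquad|2\sigma|\le c\kappa/2\le c\,\tau_m(Gd)\quad(m\le i).$$
So only the terms with $m>i$ contribute to the last sum in (5.1) at $(Gd,2\sigma)$, and
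$$N(Gd,2\sigma)^2\le\|d\|^2-\eta_i\kappa^2+\eta_ic^2\kappa^2/4\le\|v-v'\|^2.$$
By (5.2), $T$ is nonexpansive on $E$. Hence $A=I-T$ is Lipschitz and $m$-accretive, and $A0=0$.

*Step 4: the iterates.* Start at $x_0=(k(t_0),0)$, where $t_0>0$ will be large. The points $x_n=(v_n,s_n)$ satisfy
$$v_n+\lambda_n(v_n-GUv_n)=v_{n-1},\qquad(1+\lambda_n)s_n=s_{n-1}+\lambda_n\varphi(Uv_n).\tag{5.3}$$
Define $t_n>t_{n-1}$ by $t_n-\lambda_nh(t_n)=t_{n-1}$. Then $t_n\to\infty$ and $t_n-t_{n-1}\to0$.

For $t\ge0$, at most one $i$ has $\langle k(t),u_i\rangle\ne0$, and then $t<4i+1$. Thus $\|Gk(t)-k(t)\|\le h(t)^2$. Taylor's formula now gives a constant $K$, depending only on $g$ and $b$, such that
$$\big\|k(t_n)+\lambda_n\big(k(t_n)-GUk(t_n)\big)-k(t_{n-1})\big\|\le Kh(t_n)^2.$$
The resolvents of $I-GU$ are nonexpansive on $H$. Therefore, for large $t_0$,
$$\|v_n-k(t_n)\|\le K\sum_{i\ge1}h(t_i)^2\le\frac Ka\int_{t_0}^\infty h(t)\,dt\le\frac1{10}.$$

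The function $\psi(t)=\varphi(k(t))$ is Lipschitz, with $\psi(4i)=c/4$ and $\psi(4i+2)=0$ for $i\ge1$. We have $|\varphi(Uv_n)-\psi(t_n)|\le c/40+o(1)$. By (5.3), the numbers $e_n=|s_n-\psi(t_n)|$ satisfy
$$(1+\lambda_n)e_n\le e_{n-1}+\lambda_nc/40+o(1).$$
Since $\lambda_n\ge a$, we get $\limsup e_n\le c/40$. Consequently
$$\limsup_ns_n\ge9c/40,\qquad\liminf_ns_n\le c/40.\tag{5.4}$$

Finally, fix $\delta>0$ and let $n$ be large. At most $t_n/(ah(t_n-\delta))$ indices $i\ge1$ satisfy $t_i\le t_n-\delta$. Counting the steps that end in $(t_n-\delta/2,t_n]$ gives $n\ge\delta/(2bh(t_n-\delta/2))$. The ratio of the first bound to the second tends to zero. Hence
$$\frac1n\sum_{i=1}^n\psi(t_i)-\psi(t_n)\to0,$$
and (5.4) also holds for the Cesàro means of $\{s_n\}$. ∎

Demiclosedness fails in this space too. The points $y_i=(u_i,c/4)$ satisfy $y_i-Ty_i\to0$, but their weak limit $(0,c/4)$ is not fixed. By contrast, the prox-Tikhonov algorithm for $A$ converges strongly under the parameter conditions of [21, Corollary 3.5]. Here regularization is needed even to guarantee weak convergence.

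The second example is linear. A norm-one projection $P$ equals every resolvent of the $m$-accretive operator defined on $R(P)$ by $Ax=\ker P$. Alternating norm-one projections are therefore a special case of (1.1).

**Theorem 5.2.** *There are norms on real or complex $\ell^2$, arbitrarily close to the Hilbert norm, with the following properties. The norm and its dual are LUR, and there are norm-one linear projections $P,Q$ and a vector $y$ such that $(QP)^ny$ does not converge weakly.*

*Proof.* We treat the complex case. The real case follows by restricting scalars.

*Step 1: a unitary operator.* Let $\mu$ be the distribution of $1+\sum_{l\ge1}2\omega_l3^{-l}$, where the $\omega_l$ are independent and uniform on $\{0,1\}$. Fix $\delta\in(0,1)$ and an integer $M$ with $4\pi3^{-M}\le\delta^2$. On $H=L^2(\mu)$, let $U$ be multiplication by $e^{2\pi is/3^M}$. Then $I-U$ is invertible and $\|I-U\|\le\delta^2$.

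A weak limit of $U^n\mathbf 1$ would be fixed by $U$, and hence zero. But
$$|\langle U^n\mathbf 1,\mathbf 1\rangle|=\prod_{l\ge1}|\cos(2\pi3^{-l})|>0\qquad(n=3^{M+m},\ m\ge0).$$
So $U^n\mathbf 1$ does not converge weakly. We also have
$$\sup_{n\ge1}|\langle U^nx,x\rangle|<\|x\|^2\qquad(x\ne0).\tag{5.5}$$
Indeed, if $\rho\ge0$ depends only on $\omega_1,\dots,\omega_m$, then
$$\Big|\int e^{2\pi i\xi s}\rho\,d\mu\Big|\le\prod_{l>m}|\cos(2\pi\xi3^{-l})|\int\rho\,d\mu.$$
For large $\xi$, some $l>m$ has $\xi3^{-l}\in[1/8,3/8)$, so the product is at most $1/\sqrt2$. Approximating $|x|^2$ in $L^1(\mu)$ gives $\limsup_n|\langle U^nx,x\rangle|\le\|x\|^2/\sqrt2$. For each fixed $n\ge1$ the Cauchy–Schwarz inequality is strict, because $U^n$ has no eigenvectors. This proves (5.5).

*Step 2: the projections.* On $E=H\times H$ define
$$P(x,z)=(x,Ux),\qquad Q(x,z)=(z,z),\qquad|(x,z)|^2=\|x\|^2+\delta^{-2}\|z-Ux\|^2.$$
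Then $|\cdot|$ is a Hilbert norm, the ranges of $P$ and $Q$ meet only at zero, and
$$(QP)^n(\mathbf 1,\mathbf 1)=(U^n\mathbf 1,U^n\mathbf 1).$$

Let $\mathcal W$ be the set of alternating words in $P$ and $Q$, including $I$. A nonempty word sends $(x,z)$ to $(v,Uv)$ or $(v,v)$, where $v=U^nx$ or $v=U^nz$ for some $n\ge0$. Hence every word has norm at most $1+\delta^2$.

Let $\mathcal N$ be as in Lemma 2.4 with $\mathcal T=\{P,Q\}$. It contains the norm $\sup_{W\in\mathcal W}|W\,\cdot|$, which lies between $|\cdot|$ and $(1+\delta^2)|\cdot|$. By Lemma 2.4, it remains to find in $\mathcal N$ one LUR norm and one norm with an LUR dual.

*Step 3: separating a point from its orbit.* Fix $e=(x,z)\ne0$. Let $\Pi$ be whichever of $P,Q$ fixes $e$, and let $\Pi=I$ if neither does. Put
$$O(e)=\{We:W\in\mathcal W\setminus\{I,\Pi\}\}.$$
We claim that there is $f\in E^*$ with
$$f(e)=1>\sup_{O(e)}|f|.\tag{5.6}$$

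Consider a word $W$ of length at least two. If $P$ acts first, the first coordinate of $We$ is $U^nx$ with $n\ge1$. If $Q$ acts first, the second coordinate is $U^nz$ with $n\ge1$.

If $\|x\|=\|z\|$, take
$$f(x',z')=\frac{\langle x',x\rangle+\langle z',z\rangle}{2\|x\|^2}.$$
Words of length at least two are handled by (5.5). For $W\in\{P,Q\}\setminus\{\Pi\}$, the vector $We$ is not a unimodular multiple of $e$. So $|f(We)|<1$ by Cauchy–Schwarz.

If $\|x\|>\|z\|$, let $f_0(x',z')=\langle x',x\rangle/\|x\|^2$. By (5.5), the supremum of $|f_0|$ on $O(e)\setminus\{Pe\}$ is less than one. The vectors $e$ and $Pe$ are linearly independent, so there is $f_1\in E^*$ with $f_1(e)=0$ and $f_1(Pe)=1$. Then $f=f_0-\eta f_1$ works for small $\eta>0$.

If $\|z\|>\|x\|$, argue in the same way with the second coordinate and $Q$. This proves (5.6). Since $\Pi O(e)\subset O(e)$, we may replace $f$ by $f\circ\Pi$.

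*Step 4: an LUR norm.* For $\eta>0$, put
$$p_e(y)^2=|f(y)|^2+\eta^2\big(|\Pi y|^2+|y-\Pi y|^2\big),\qquad N_e(y)=\sup_{W\in\mathcal W}p_e(Wy).$$
Then $p_e$ is a Hilbert norm, $p_e(\Pi y)\le p_e(y)$, and $N_e\in\mathcal N$. For small $\eta$, (5.6) gives $\sup_{O(e)}p_e<p_e(e)$. Since $\mathcal W$ is bounded, $N_e=p_e$ on an open ball $B_e$ centered at $e$.

Choose countably many balls $B_{e_i}$ covering $E\setminus\{0\}$. Put $N^2=\sum_i\kappa_iN_{e_i}^2$, with $\kappa_i>0$ so small that $N\in\mathcal N$.

Suppose that $y\ne0$, that $\{y_n\}$ is bounded, and that $\Delta_N(y,y_n)\to0$. Choose $e=e_i$ with $y\in B_e$, and $t\in(0,1)$ with $y+t(y_n-y)\in B_e$ for all $n$. The midpoint defect of a convex function does not increase on passing to a subinterval. Hence
$$t^2p_e(y_n-y)^2=\Delta_{N_e}\big(y,y+t(y_n-y)\big)\le\Delta_{N_e}(y,y_n)\to0.$$
Thus $N$ is LUR.

*Step 5: the dual.* In the standard pairing of $H\times H$,
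$$P^*(\xi,\zeta)=(\xi+U^*\zeta,0),\qquad Q^*(\xi,\zeta)=(0,\xi+\zeta).$$
The change of coordinates $x=\xi+\zeta$, $z=\xi+U^*\zeta$ is an isomorphism, because $I-U^*$ is invertible. In these coordinates,
$$Q^*(x,z)=(x,U^*x),\qquad P^*(x,z)=(z,z).$$
The operator $U^*$ also satisfies (5.5). So Steps 3 and 4 give an LUR norm on $E^*$ for which both adjoints are contractions. Its predual norm belongs to $\mathcal N$. ∎
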